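# A Complete Graphical Criterion for Distribution-Free Predictive Inference on Individual Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Tao, Zhou and Yang showed that ignorability and overlap do not yield informative distribution-free prediction sets for individual treatment effects (ITEs), so more structure is needed. We determine exactly which causal structures suffice. Take any causal diagram with finite, continuous and hidden variables, in which some assignment probabilities may be known by design. Delete the arrows into the designed variables, and treat every continuous variable except the outcome as hidden. Valid sets that become bounded under every model exist if and only if the treatment lies outside the reachable closure of the outcome in the resulting graph. When this holds, recursive matching gives finite-sample coverage $1-\alpha$ and bounded intervals from $O(1/\alpha)$ observations. When it fails, every valid set has infinite length with probability at least $1-\alpha$, even on pure noise. The criterion neither implies nor follows from identification of the causal effect. For observational studies and stratified designs, we also determine the shortest attainable length in every diagram.

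## 1 Introduction

A prediction set for an ITE describes what a treatment may do to one person. Lei and Candès [2] constructed such sets with finite-sample coverage when the propensity score is known. Tao, Zhou and Yang [1] proved that when it is unknown and a covariate is continuous, every set valid under ignorability and overlap is uninformative.

Both results concern the diagram in which covariates point to the treatment and the outcome. Investigators often know more. The treatment may act through a mediator, some covariates may be categorical, or another variable may have been randomized. For identification, the value of such knowledge is completely understood [3, 4]. Which knowledge of this kind makes distribution-free ITE prediction possible?

We answer with a condition that can be checked in polynomial time. It differs from identification in two ways. First, **continuous variables count as hidden**. Their low-order digits can carry information that no sample reveals, so prediction can fail for an identified effect. Second, **prediction needs less than identification**. It is enough that each potential outcome always equals one of finitely many variables whose laws can be sampled. We never need to learn which one.

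The graphical tools come from identification theory [3–6], and hiding information in low-order digits is an idea of Shah and Peters [7]. Section 3 describes these debts.

**Our contributions.** First, we give a necessary and sufficient condition for distribution-free ITE prediction in an arbitrary diagram (Theorem 2.1). It combines a lower bound at individual models (Theorem 2.2) with an explicit procedure (Theorem 2.3). Second, we determine the optimal length and attain it asymptotically with finite-sample coverage (Theorem 2.4). Third, among fully observed diagrams with continuous covariates, we characterize those in which impossibility holds at every distribution, as it does in [1] (Proposition 3.1).

## 2 Main Results

### 2.1 Notations and Setup

Let $G$ be a directed acyclic graph with four kinds of vertices:

- a set $D$ of observed *finite* variables, including the binary treatment $T$, where $v$ has known range $\{0,\dots,k_v-1\}$ and $k_v\ge2$;
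- a set $C$ of observed real variables;
- a set $H$ of hidden real variables;
- an observed real outcome $Y$, which has no children.

A model $M$ consists of measurable equations $X_v=f_v(X_{\mathrm{pa}(v)},\varepsilon_v)$ with independent uniform noises. The *mechanism* $p_v(\cdot\mid x_{\mathrm{pa}(v)})$ is the law of $f_v(x_{\mathrm{pa}(v)},\varepsilon_v)$. Replacing the equation of $T$ by the constant $t$ defines $Y(t)$, and the ITE is $\Delta=Y(1)-Y(0)$. We write $O$ for the observed variables and $P_M$ for their law.

A subset $K\subset D$, possibly empty, is *designed*. Each $v\in K$ has observed parents and a fixed, known mechanism $\pi_v\ge c_K>0$. A randomized experiment has $T\in K$.

Let $\gamma_v$ be uniform for $v\in D$ and standard normal otherwise. We use two classes of models.

- $\mathcal M^{\mathrm{ov}}$ requires only that $p_v(x\mid x_{\mathrm{pa}(v)})>0$ for all $v\in D$ and all arguments.
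- $\mathcal M^{\mathrm{reg}}\subset\mathcal M^{\mathrm{ov}}$ requires every mechanism to have a $\gamma_v$-density in $[c_M,1/c_M]$, for some $c_M>0$ depending on $M$.

Our procedures are valid on the larger class. Our lower bounds assume validity only on the smaller. We say that $M$ *has densities* if the mechanisms of all real variables are absolutely continuous.

A procedure uses $n$ independent copies of $O$ and independent seeds to form a Borel set $\widehat C_n$ for the ITE of a new unit. Membership in $\widehat C_n$ is jointly measurable, and length means Lebesgue measure. Except in Section 2.4, the procedure may use everything observed on the new unit, including its treatment and outcome. Its worst-case miscoverage on the smaller class is
$$\alpha_n=\sup_{M\in\mathcal M^{\mathrm{reg}}}\mathbb P_M(\Delta\notin\widehat C_n).$$

**Definition 2.1 (Reduced graph).** Put $N=C\cup H$ and $W=D\cup\{Y\}$. Delete all arrows into $K$. Say that $u$ *feeds* $v$ if a directed path from $u$ to $v$ remains whose interior vertices all lie in $N$. The reduced graph $\Gamma$ has vertex set $W$. It has an edge $u\to v$ if $u$ feeds $v$, and an edge $u\leftrightarrow v$ if some $s\in N$ feeds both.

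**Definition 2.2 (Closure).** A set $F\subset W$ containing $Y$ is *rooted* if the bidirected edges within $F$ connect it, and each of its vertices has a directed path to $Y$ within $F$. A union of rooted sets is rooted. The largest one is the *closure* $\langle Y\rangle$.

To compute the closure, start from $W$ and repeat two steps in the current induced subgraph. An *ancestor step* keeps $Y$ and its ancestors. A *district step* keeps the bidirected component of $Y$. Neither step removes a vertex of any rooted set, and a set fixed by both is rooted. We obtain a chain
$$W=B_0\supsetneq B_1\supsetneq\dots\supsetneq B_I=\langle Y\rangle.\tag{1}$$

### 2.2 The Criterion and Impossibility Results

Fix a *pure-noise model* $M_0\in\mathcal M^{\mathrm{reg}}$, in which every vertex outside $K$ ignores its parents. Its real variables are standard normal. Its finite variables outside $K$ have full support and are even with probability $1/2$. Under $M_0$ we have $\Delta=0$.

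**Theorem 2.1 (Complete criterion).**

1. If $T\notin\langle Y\rangle$, then for every $\alpha\in(0,1)$ there are intervals $\widehat C_n$ such that, for every $M\in\mathcal M^{\mathrm{ov}}$,
$$\mathbb P_M(\Delta\in\widehat C_n)\ge1-\alpha\ \text{ for all }n,\qquad \mathbb P_M(\widehat C_n\text{ is bounded})\to1.$$
2. If $T\in\langle Y\rangle$, then every procedure satisfies, for every $n$,
$$\mathbb P_{M_0}\{\mathrm{length}(\widehat C_n)=\infty\}\ge1-\alpha_n.$$

Part 2 applies whatever the ranges $k_v$ and the design $\pi$. It also covers asymptotic validity, meaning $\limsup_n\alpha_n<1$. Its bound is attained by ignoring the data and returning $\mathbb R$ or $\emptyset$ at random.

*Proof sketch.*

- *Outside the closure, match.* Following (1), we turn observations into exact draws of $Y$ under any intervention on $D\setminus\langle Y\rangle$. If $T$ is in that set, both $Y(0)$ and $Y(1)$ are among these finitely many potential outcomes.
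- *Inside the closure, build a checksum.* Shared random keys let $Y$ check whether $T$ took its natural value, without changing the observed law. The check fails only under intervention, and then $Y$ takes an arbitrarily large value.
- *Hide the keys.* Continuous variables carry the keys in encrypted low-order digits.

The obstruction extends well beyond pure noise.

**Theorem 2.2 (Impossibility at a given model).** Let $F$ be a rooted set containing $T$, and let $M$ have densities. Suppose the integers $q\ge2$, $a\ge0$ and $b_v\ge0$ satisfy, for all parent values,
$$\frac aq\le p_T(1\mid\cdot)\le1-\frac aq,\qquad \Big|p_v(X_v\bmod q<j\mid\cdot)-\frac jq\Big|\le\frac{b_v}q$$
for $0\le j\le q$ and $v\in F\setminus\{T,Y\}$. Put $b=\sum_vb_v$. Then every procedure satisfies
$$\mathbb P_M\{\mathrm{length}(\widehat C_n)=\infty\}\ge\frac{2(a-4b)}q-\alpha_n.$$

Taking $q=2$, $a=1$ and $b=0$ gives Theorem 2.1(2). For a propensity score in $[c,1-c]$, there are two further consequences.

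- If $\{T,Y\}$ is rooted, letting $q\to\infty$ gives the bound $2c-\alpha_n$ with no other condition. The constant $2c$ is sharp (Appendix A.5).
- If the other variables in $F$ have unimodal mechanisms with atoms at most $q^{-2}$, the bound is at least $2c-8|F|/q-\alpha_n$ (Appendix A.2). These variables may depend arbitrarily strongly on their parents.

### 2.3 A Positive Result by Recursive Matching

Fix a topological order with $Y$ last. Below, $d$ assigns a value to each vertex of $D$, and each call works on its own copy of $d$.

**Algorithm 1 (Recursive matching interval).** Define $\mathrm{Draw}(i,d)$, which returns values on $B_i$, as follows.

- If $i=0$, read unused observations until one is accepted, and return its $W$-coordinates. Each is accepted with probability $\prod_{v\in K}c_K/\pi_v(X_v\mid X_{\mathrm{pa}(v)})$.
- If $B_i$ comes from an ancestor step, return the $B_i$-coordinates of $\mathrm{Draw}(i-1,d)$.
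- If $B_i$ comes from a district step, visit $v\in B_i$ in order. Repeat $\mathrm{Draw}(i-1,d)$ until its output agrees with $d$ on all vertices of $B_{i-1}$ before $v$, and set $d_v$ to its $v$-coordinate. At the end, return $d_{B_i}$.

The interval is formed in three steps.

1. Let $k_0$ be the number of configurations of $D\setminus\langle Y\rangle$, and put $m=\lceil2k_0/\alpha\rceil$.
2. For $j=1,\dots,m$, choose $d$ uniformly and let $Y_j^*$ be the outcome in $\mathrm{Draw}(I,d)$.
3. If the $n$ observations run out, return $\mathbb R$. Otherwise return $[-S,S]$, where $S=\max_jY_j^*-\min_jY_j^*$.

**Theorem 2.3.** If $T\notin\langle Y\rangle$, Algorithm 1 has the properties in Theorem 2.1(1). If moreover all finite mechanisms of $M$ are at least $c>0$, then
$$\mathbb P_M(\widehat C_n=\mathbb R)\le\frac A{\alpha n},\qquad \mathbb P_M\{4r<\mathrm{length}(\widehat C_n)<\infty\}\le\frac A\alpha\,P_M(|Y|>r)$$
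for all $r>0$. The constant $A$ depends only on $G$, the $k_v$, $c$ and $c_K$.

The sample size therefore scales as $1/\alpha$, as in ordinary conformal prediction. The algorithm does not need to know $c$.

**Remark 2.1.** The proof covers simultaneously every contrast obtained by altering variables in $D\setminus\langle Y\rangle$. The interval thus applies to dynamic treatment rules on those variables. It also remains valid in a new population where only their mechanisms differ.

### 2.4 The Shortest Attainable Length

Algorithm 1 is conservative, so we next determine the optimum. In this subsection, designed variables have only finite parents, as in observational studies and stratified experiments. On the new unit, the procedure sees a fixed subvector $X$ of $O$ that excludes $Y$.

Let $\Psi$ be the set of continuous, compactly supported functions $\varphi(x,\delta)$ with values in $[0,1]$. With a uniform seed $\omega$, the set $\{\delta:\varphi(X,\delta)>\omega\}$ has coverage $\mathbb E_M\varphi(X,\Delta)$ and mean length
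$$\lambda_P(\varphi)=\mathbb E_P\int\varphi(X,\delta)\,d\delta.$$
Define
$$c_P(\varphi)=\inf\ \liminf_j\mathbb E_{M_j}\varphi(X,\Delta),\qquad \lambda^*(P,\alpha)=\inf\{\lambda_P(\varphi):\varphi\in\Psi,\ c_P(\varphi)>1-\alpha\}.$$
The first infimum is over all sequences $M_j\in\mathcal M^{\mathrm{ov}}$ with $P_{M_j}\to P$ *weakly*, and $\inf\emptyset=\infty$. For a procedure, let $\Lambda_n$ be its expected length given the sample and any seed used in training.

**Theorem 2.4 (Optimal length).** In every diagram:

1. Some procedure has coverage at least $1-\alpha$ for all $n$ and all $M\in\mathcal M^{\mathrm{ov}}$, and satisfies $\mathbb P_M\{\Lambda_n\le\lambda^*(P_M,\alpha)+\epsilon\}\to1$ for every such $M$ and every $\epsilon>0$.
2. Let $M$ have densities. If any procedure satisfies $\alpha_n+\mathbb P_M(\Lambda_n>\lambda)<\alpha$ at any one $n$, then $\lambda\ge\lambda^*(P_M,\alpha)$.

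A valid procedure must therefore guard against all weakly nearby models, even those far away in total variation. If $T\notin\langle Y\rangle$, applying part 2 to Algorithm 1 at level $\alpha/2$ shows that $\lambda^*$ is finite at every $M\in\mathcal M^{\mathrm{ov}}$ with densities. If $T\in\langle Y\rangle$, part 1 and Theorem 2.1 give $\lambda^*(P_{M_0},\alpha)=\infty$.

## 3 Reviewing Some Previous Results

### 3.1 Tao, Zhou and Yang (2026): impossibility under ignorability

In the diagram of [1], a continuous covariate creates the edge $T\leftrightarrow Y$, so $\{T,Y\}$ is rooted. Their impossibility holds at every distribution, and the next result explains why. Call a parentless vertex an *instrument* if it is $T$ or an ancestor of $T$, and all its directed paths to $Y$ contain $T$.

**Proposition 3.1.** Let $D=\{T\}$ and $H=K=\emptyset$, and let $T$ be an ancestor of $Y$.

1. If there is no instrument, then $\mathbb P_M\{\mathrm{length}(\widehat C_n)=\infty\}\ge1-\alpha_n$ for every procedure and every $M$ with densities.
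2. If there is an instrument, then for every $\alpha$ some interval with coverage $1-\alpha$ on $\mathcal M^{\mathrm{ov}}$ is bounded with probability tending to one at some $M\in\mathcal M^{\mathrm{reg}}$.

For models with densities, part 1 strengthens infinite expected length to infinite length with probability $1-\alpha_n$. The authors of [1] also show that each fixed real number is covered with high probability. We do not extend that statement.

They further prove that expected length is infinite even without covariates, because an entire sample can be untreated. This is consistent with Theorem 2.3, since Algorithm 1 returns $\mathbb R$ on that rare event. We use boundedness in probability to separate such events from a failure that persists as $n$ grows.

### 3.2 Known propensities and instruments

When $T\in K$, no bidirected edge meets $T$ and the criterion holds. This is the setting of [2]. Robins and Ritov [8] established the corresponding contrast between known and unknown propensities for average effects. Zhang and Richardson [9] study ITE intervals in randomized trials when the marginal outcome laws are known.

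Lee, Dobriban and Tchetgen Tchetgen [10] treat missing outcomes with an instrument. They find the coverage threshold, depending on the distribution, beyond which even an oracle has infinite expected length. Proposition 3.1(2) is a simple form of their positive phenomenon. It shows that failure of our criterion rules out success at all models, while success at particular models can remain possible.

### 3.3 Identification theory

Rooted sets are the vertex sets of the $Y$-rooted C-trees of Shpitser and Pearl [4], and $\langle Y\rangle$ is the reachable closure of [5]. Parity models on such sets appear in [4] and in Evans [6]. Our checksum is an error-tolerant version that preserves a prescribed observed law.

Lemma A.3 is the factorization of Tian and Pearl [3], which Rahman, Jordan and Kocaoglu [11] also use for sampling, with fitted generative models. Lemma A.1 builds on the digit embedding of [7] and on the random cells and overlap perturbation of [1]. Theorem 2.4(1) calibrates over a confidence set, as in [12]. To our knowledge, the criterion and the length characterization are new.

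## 4 Examples

Below, $U$ is hidden and all other variables are observed. "Identified" refers to the law of $Y(t)$. "Predictable" means that the conclusion of Theorem 2.1(1) holds.

| Diagram | Variables | Identified | $\langle Y\rangle$ | Predictable |
|---|---|---|---|---|
| Back-door: $T\to Y$, $X\to\{T,Y\}$ | $X$ real | yes | $\{T,Y\}$ | no |
| Back-door | $X$ finite, or $T\in K$ | yes | $\{Y\}$ | yes |
| Front-door: $T\to A\to Y$, $U\to\{T,Y\}$ | $A$ finite | yes | $\{Y\}$ | yes |
| Front-door | $A$ real | yes | $\{T,Y\}$ | no |
| Chain: $T\to A\to Y$, $X_1\to\{T,A\}$, $X_2\to\{A,Y\}$ | $A$ binary, $X_i$ real | yes | $\{T,A,Y\}$ | no |
| Chain | as above, with $A\in K$ | yes | $\{Y\}$ | yes |
| $T\to A\to Y$, $T\to Y$, $U\to\{T,A\}$ | $A$ finite | no | $\{Y\}$ | yes |

The chain shows the checksum at work. Let $X_1$ and $X_2$ conceal fair bits $z_1$ and $z_2$, and set $T=z_1$ and $A=T\oplus z_1\oplus z_2$. Then $T$ and $A$ look like independent coins. Yet $A=z_2$ exactly when the treatment takes its natural value, and $Y$ can check this.

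In the last row, we cannot learn how treatment changes $A$. But $Y(t)$ equals $Y(t,a)$ for some $a$, and each $Y(t,a)$ can be sampled by matching on $(T,A)$.

## 5 Conclusions

Distribution-free ITE prediction succeeds throughout a causal model exactly when the treatment is outside the closure of the outcome in the reduced graph. An investigator can check this before collecting data, and can see which randomizations would make it hold. The results assume known finite ranges for the discrete variables. The procedure attaining the optimal length is not claimed to be computationally efficient.

## A Proof of Main Theorems

Section A.1 proves three lemmas. Sections A.2 and A.3 prove Theorems 2.2 and 2.3, which together give Theorem 2.1. Sections A.4 and A.5 prove Theorem 2.4 and Proposition 3.1.

Throughout, $\Phi$ is the standard normal distribution function. The *$L$-cells* are the $L$ intervals of equal normal probability that partition $\mathbb R$. Each $\omega$ is a fresh uniform variable on $(0,1)$.

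### A.1 Technical Lemmas

A *message model* is a model in which each $s\in N$ outputs its value $X_s$ together with an unobserved message $Z_s$ in a finite set $\mathbb Z_w$. Vertices outside $K$ may read their parents' messages. Given its inputs, each $X_s$ with $s\in N$ must have a density, and $Y$ must have a uniformly bounded $\gamma_Y$-density. Finite-valued quantities can then be *sent* along any directed path whose interior lies in $N$.

Given a message model and a *pad* $\kappa=(\kappa_s(j))_{s\in N,\,0\le j<L}$ with entries in $\mathbb Z_w$, we define an ordinary model $M_\kappa$. Each $s\in N$ computes $(X_s,Z_s)$ as before, but outputs only
$$X_s'=\Phi^{-1}\Big(\frac{J+(J'+\omega)/w}{L}\Big),\qquad J=\lfloor L\Phi(X_s)\rfloor,\quad J'=(Z_s+\kappa_s(J))\bmod w.$$
Its children use $X_s'$ as the value. They recover $Z_s$ exactly, because $X_s'$ determines $J$ and $J'$.

**Lemma A.1 (Hidden messages).** Fix $n$ and a procedure.

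1. Miscoverage under each $M_\kappa$ is at most $\alpha_n$.
2. Draw $\kappa$ uniformly and then draw $n+1$ units from $M_\kappa$. As $L\to\infty$, the law of their factual values and messages converges in total variation to its law under the message model.
3. If no vertex reads the values $X_s$, $s\in N$, this convergence holds jointly with the potential outcomes.

*Proof.* (1) All mechanisms of $M_\kappa$ have bounded $\gamma_v$-densities, with bound $wL$ on $N$. Let each vertex outside $K$, independently with probability $\eta$, ignore its inputs and draw from $\gamma_v$. The resulting model lies in $\mathcal M^{\mathrm{reg}}$. As $\eta\to0$, the probability that any of the $n+1$ units is affected tends to zero.

(2) Consider an ideal experiment in which each unit has its own independent pad. There $J'$ is uniform and independent of everything computed before it. So the kernel of $(X_s',Z_s)$ is the original kernel with its density averaged over $L$-cells.

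For each input, these averages converge in $L^1$. The total variation between the joint laws is at most the sum, over $s$, of the expected distances between the kernels, with inputs drawn from the message model. This sum tends to zero by bounded convergence.

The limiting law of each $X_s$ is absolutely continuous. Hence the probability that two ideal units use the same pair $(s,J)$ tends to zero. In the experiment with a shared pad, reveal each entry only when it is first used. The two experiments can then be coupled to agree until a pair is repeated.

(3) Let $\Sigma$ list all messages and finite variables, both factually and under the two treatments. It is finite-valued and does not depend on the pad. The outcomes are functions of $(\Sigma,\varepsilon_Y)$, so the coupling above includes them.

The ideal experiment now merely resamples $X_N$ within cells. The noise $\varepsilon_Y$ is independent of $(X_N,\Sigma)$, and $X_N$ has a density given each value of $\Sigma$. The cell averages of these densities converge in $L^1$. ∎

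**Lemma A.2 (Alarm).** Take a message model with observed law $P$. Let the *alarm* be a binary function of the inputs of $Y$, and let $E$ be an event determined by factual values and messages. Suppose that, for arbitrarily large $L$ and every $\kappa$, the following hold almost surely in $M_\kappa$:

- the alarm is off in the factual world;
- on $E$, the alarm is on when $T$ is set opposite to its factual value.

Then every procedure satisfies $\mathbb P_P\{\mathrm{length}(\widehat C_n)=\infty\}\ge\mathbb P(E)-\alpha_n$, where $\mathbb P(E)$ is computed in the message model.

*Proof.* Change $Y$ to output $r\omega$ when the alarm is on. This is still a message model. Under $M_\kappa$, the factual data are unchanged and independent of this $\omega$.

When $E$ holds for the new unit, $\Delta=\pm(r\omega-Y)$, with the sign determined by its factual treatment. Its conditional coverage probability is therefore at most $\mathrm{length}(\widehat C_n)/r$. Lemma A.1(1) gives
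$$\alpha_n\ge\mathbb E_{M_\kappa}\big[\mathbf 1_E\,(1-\mathrm{length}(\widehat C_n)/r)_+\big].$$
Letting $r\to\infty$ yields $\alpha_n\ge\mathbb P_{M_\kappa}(E)-\mathbb P_{M_\kappa}\{\mathrm{length}(\widehat C_n)=\infty\}$. Average over $\kappa$ and apply Lemma A.1(2). ∎

For $M\in\mathcal M^{\mathrm{ov}}$, let $M^\circ$ replace the designed variables by independent uniform ones. For $Y\in B\subset W$, let $Q_B(\cdot\mid d)$ be the law of $X_B$ in $M^\circ$ when $X_{D\setminus B}$ is set to $d_{D\setminus B}$. Every configuration of its finite coordinates has positive probability.

**Lemma A.3 (Matching identities).** Let $B'$ be obtained from $B$ by one step of (1).

1. For an ancestor step, $Q_{B'}(\cdot\mid d)$ is a marginal of $Q_B(\cdot\mid d)$.
2. For a district step and $v\in B'$, the law of $X_v$ given that all earlier coordinates agree with $d$ is the same under $Q_B(\cdot\mid d)$ and $Q_{B'}(\cdot\mid d)$.

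*Proof.* Substituting the equations of $N$ gives $X_v=g_v(X_{\mathrm{pa}_\Gamma(v)},\eta_v)$. Here $\eta_v$ collects $\varepsilon_v$ and the noises of the vertices of $N$ that feed $v$.

For an ancestor step, all $\Gamma$-parents of $B'$ lie in $B'$ or in $D\setminus B$. So $X_{B'}$ solves the same equations under both interventions.

For a district step, put $X_u^d=g_u(d_{\mathrm{pa}_\Gamma(u)},\eta_u)$. The conditional law under $Q_B$ is that of $X_v^d$ given $X_u^d=d_u$ for all $u\in B$ before $v$. No bidirected edge joins $B'$ to $B\setminus B'$, so $\eta_{B'}$ and $\eta_{B\setminus B'}$ are independent. We may therefore drop the conditions with $u\notin B'$, which leaves the conditional law under $Q_{B'}$. ∎

### A.2 Proof of Theorem 2.2

Assume $a>4b$, since otherwise there is nothing to prove. Averaging $p_Y$ over fine cells changes $P_M$ arbitrarily little in total variation, so we may assume that $p_Y$ has a bounded $\gamma_Y$-density. Every vertex of $F$ meets a bidirected edge, so $F\cap K=\emptyset$. We build a message model.

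**Step 1: Keys.** Choose a spanning tree of the bidirected edges in $F$. For each tree edge, a vertex of $N$ feeding both endpoints draws a uniform key in $\mathbb Z_q$ and sends it to them. One endpoint adds the key and the other subtracts it. Let $\xi_v$ be the total at $v$, so that $\sum_{v\in F}\xi_v\equiv0\pmod q$.

Root the tree at $Y$. The keys can be recovered from $(\xi_v)_{v\ne Y}$ by working inward from the leaves. The map from keys to $(\xi_v)_{v\ne Y}$ is thus a bijection, and these totals are independent and uniform.

**Step 2: Mechanisms.** For each $u\in F\setminus\{Y\}$, choose a $\Gamma$-child $\sigma(u)\in F$. Send it the residue $R_u$, where
$$R_T=a(1-T),\qquad R_u=X_u\bmod q\quad(u\ne T).$$
Each $v\in F$ computes
$$U_v=\Big(\xi_v+\sum_{u:\sigma(u)=v}R_u\Big)\bmod q.\tag{2}$$
Set $T=1$ exactly when $(U_T+\omega)/q<p_T(1\mid\cdot)$.

For $v\in F\setminus\{T,Y\}$, put $G_v(j)=p_v(X_v\bmod q<j\mid\cdot)$. Find the $j$ with $G_v(j)\le(U_v+\omega)/q<G_v(j+1)$, and draw $X_v$ from $p_v$ conditioned on having residue $j$. The hypothesis gives $j-b_v\le U_v+\omega<j+1+b_v$, and hence
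$$|R_v-U_v|\le b_v.\tag{3}$$
All other values follow the mechanisms of $M$ and do not use the keys.

For $v\in F\setminus\{Y\}$, the total $\xi_v$ is independent of all earlier values. So $U_v$ is uniform given those values, and $X_v$ has conditional law $p_v$. The observed law is therefore $P_M$.

**Step 3: The checksum.** Summing (2) over $F$ and using (3) gives
$$U_Y\equiv R_T-U_T+e\pmod q,\qquad|e|\le b.\tag{4}$$
This holds for all values of the real variables, and hence in every $M_\kappa$. It also holds after intervening on $T$, which leaves $U_T$ unchanged. Let the alarm be on when $b+1\le U_Y\le a-b$.

Factually, $T=1$ implies $U_T\le q-a-1$, and $T=0$ implies $U_T\ge a$. In both cases $R_T-U_T\in[a+1-q,0]$. By (4), $U_Y$ is congruent to an integer in $[a+1-q-b,\,b]$. This range and the alarm range partition $q$ consecutive integers, so the alarm is off.

**Step 4: Flipping the treatment.** Let $E$ be the event that $U_T=a-j$ or $U_T=q-j$ for some integer $j\in[2b+1,a-2b]$. These values are distinct because $a\le q/2$, so $\mathbb P(E)=2(a-4b)/q$.

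In the first case $T=1$, and flipping it gives $R_T=a$. In the second case $T=0$, and flipping it gives $R_T=0$. Either way $R_T-U_T\equiv j$ after the flip, and (4) turns the alarm on. Lemma A.2 completes the proof. ∎

For the unimodal consequence, write the mass function as $p(x)=\int_0^{q^{-2}}\mathbf 1\{p(x)>t\}\,dt$. Each level set is an integer interval. On it, the number of points with residue below $j$ differs from $j/q$ times its size by at most $q$. So $b_v=1$ is allowed, and we take $a=\lfloor cq\rfloor$.

### A.3 Proof of Theorem 2.3

First run the algorithm on an infinite stream of observations, independent of the new unit. Put $F=\langle Y\rangle$.

**Step 1: The draws are exact.** Acceptance at level $0$ cancels the factors $\pi_v$, so the output has law $Q_W$. By Lemma A.3 and induction, each call $\mathrm{Draw}(i,d)$ has law $Q_{B_i}(\cdot\mid d)$ given the past. Matching uses only finite variables, because $Y$ is last. Every matching event therefore has positive probability, and the run ends almost surely.

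**Step 2: Coverage.** Let $Y[d]$ be the new unit's outcome when $X_{D\setminus F}$ is set to $d_{D\setminus F}$. Since $K\cap F=\emptyset$, its law is the same in $M$ and $M^\circ$. For an independent uniform $d$, the variables $Y[d],Y_1^*,\dots,Y_m^*$ are thus independent and identically distributed. So $Y[d]$ falls outside $[\min_jY_j^*,\max_jY_j^*]$ with probability at most $2/(m+1)$.

Summing over the $k_0$ configurations, all the $Y[d]$ lie in this range with probability at least $1-2k_0/(m+1)\ge1-\alpha$.

Now use $T\notin F$. Fixing variables at the values they already take changes nothing, so
$$Y(t)=Y[X_{D\setminus F}(t)],\qquad t=0,1.$$
Hence $|\Delta|\le S$ with probability at least $1-\alpha$. With only $n$ observations, the output is either this interval or $\mathbb R$, so coverage is preserved. The second case has probability tending to zero.

**Step 3: The quantitative bounds.** If all finite mechanisms are at least $c$, each match succeeds with probability at least $c^{|D|}$. By induction on the level, one top-level draw uses at most $c_K^{-|K|}(|W|c^{-|D|})^I$ observations in expectation. Markov's inequality and $m\le3k_0/\alpha$ give the first bound.

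An intervention removes at most $|D|$ factors from the joint law, each at least $c$. Therefore $\mathbb P(|Y[d]|>r)\le c^{-|D|}P_M(|Y|>r)$. A finite length is at most $4\max_j|Y_j^*|$, so a union bound gives the second bound. ∎

### A.4 Proof of Theorem 2.4

**Part 1.** Apply $\Phi$ to the real coordinates of $O$, and let $\rho$ be the bounded-Lipschitz distance between the resulting laws. The test functions form a totally bounded class in the supremum norm. So there are $\delta_n,\beta_n\to0$ such that the empirical law satisfies $\mathbb P\{\rho(\widehat P_n,P)\ge\delta_n\}\le\beta_n$ for every $P$.

Fix a sequence in $\Psi$ such that each $\varphi\in\Psi$ is a uniform limit of members supported in a common compact set. Call $\varphi$ *certified* if
$$\mathbb E_{M'}\varphi(X,\Delta)\ge1-\alpha+\beta_n\quad\text{for all }M'\in\mathcal M^{\mathrm{ov}}\text{ with }\rho(P_{M'},\widehat P_n)<\delta_n.$$
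This is a closed condition on the sample, and hence measurable. The candidates are those of the first $n$ members that vanish for $|\delta|>n^{1/4}$. Use a certified candidate minimizing $\lambda_{\widehat P_n}$, or return $\mathbb R$ if there is none. The true model is among the $M'$ with probability at least $1-\beta_n$, which gives coverage $1-\alpha$.

Let $P=P_M$ and $c_P(\varphi)>1-\alpha$. For all large $n$, $\varphi$ is certified whenever $\rho(\widehat P_n,P)<\delta_n$. Otherwise the offending models would form a sequence contradicting the definition of $c_P$. Hoeffding's inequality shows that $\lambda_{\widehat P_n}-\lambda_P\to0$ in probability, uniformly over the candidates. Both $c_P$ and $\lambda_P$ are continuous under the uniform approximation above, so the length claim follows.

**Part 2.** We may assume $0<\lambda<\infty$. Put $P=P_M$ and $\alpha'=\alpha_n+\mathbb P_M(\Lambda_n>\lambda)$, and take $0<\epsilon<(\alpha-\alpha')/4$.

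*Step 1: Smooth the procedure.* Let $\varphi_0(x,\delta)=\mathbb P_M\{\delta\in\widehat C_n(x),\ \Lambda_n\le\lambda\}$, so that $\lambda_P(\varphi_0)\le\lambda$. Obtain $\varphi_1$ by setting $\varphi_0(x,\cdot)$ to zero wherever its integral exceeds $\lambda/\epsilon$. This affects a set of $x$ with $P$-probability at most $\epsilon$.

Let $P^h$ be $P$ with independent $\mathcal N(0,h^2)$ noise added to the real coordinates. Since $P$ has a density, we can choose $h\in(0,1)$ with
$$\mathrm{TV}(P^h,P)\le\min\{\epsilon/(n+1),\ \epsilon^2/\lambda\}.$$
With independent standard normal $\zeta$ and $\zeta'$, where $\zeta$ acts on the real coordinates of $x$, define
$$\psi(x,\delta)=\max\big\{\mathbb E\varphi_1(x+h\zeta,\ \delta+\sqrt2h\zeta'),\ (1-|\delta|/\epsilon)_+\big\}.$$
Then $\lambda_P(\psi)\le\lambda+2\epsilon$ and $\psi$ is Lipschitz. By dominated convergence, $\psi(x,\delta)\to0$ as $|\delta|\to\infty$. The Lipschitz property makes this uniform on compact sets of $x$.

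*Step 2: Turn nearby models into message models.* Let $P_{M_j}\to P$ weakly. As in Lemma A.3, write each $X_v$, $v\notin K$, as a function $g_v$ of $\eta_v$ and of the finite variables feeding $v$. Approximate $g_v$ in probability by a function $\widetilde g_v$ with values in the range of $X_v$ that uses only finitely many binary digits of each noise. Keep the equations of $K$. Take enough digits that the resulting $(\widetilde O,\widetilde\Delta)$ is within $1/j$ of $(O,\Delta)$, except with probability $1/j$.

Define a message model as follows. Each $s\in N$ forwards its own digits, the values of its finite parents, and all messages it receives. Its value is $\widetilde g_s+h\zeta_s$. Finite vertices outside $K$ output $\widetilde g_v$. The outcome is $\widetilde g_Y+h\zeta_z$, where $z$ lists the messages and finite values that $Y$ receives. All the $\zeta$'s are independent standard normals, and $h<1$ makes the $\gamma_Y$-density bounded.

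Denote the observed law, features and ITE of this model by $P_j'$, $X'$ and $\Delta'$. Weak convergence makes the densities of $P_j'$ converge pointwise to that of $P^h$. By Scheffé's lemma, $P_j'\to P^h$ in total variation.

*Step 3: Transfer coverage.* No vertex reads a real value, so Lemma A.1(1) and (3) give coverage at least $1-\alpha_n$ in this message model. Replace the training law by $P$, then discard the event $\Lambda_n>\lambda$ and the excluded values of $x$. We obtain
$$\mathbb E\varphi_1(X',\Delta')\ge1-\alpha'-\epsilon-(n+1)\,\mathrm{TV}(P_j',P).$$

If $\widetilde\Delta\ne0$, the two treatments give different $z$. Then $\Delta'$ is $\widetilde\Delta$ plus $\mathcal N(0,2h^2)$ noise, conditionally independent of $X'$. If $\widetilde\Delta=0$, then $\psi(\widetilde X,\widetilde\Delta)=1$. So the left side is at most $\mathbb E\psi(\widetilde X,\widetilde\Delta)$, and
$$\liminf_j\mathbb E_{M_j}\psi(X,\Delta)\ge1-\alpha'-2\epsilon.$$

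Finally, choose a continuous, compactly supported $\theta(x)\in[0,1]$ with $\mathbb E_P\theta(X)\ge1-\epsilon$. The function $\varphi=\theta\cdot(\psi-\epsilon)_+$ lies in $\Psi$ and satisfies
$$c_P(\varphi)\ge1-\alpha'-4\epsilon>1-\alpha,\qquad\lambda_P(\varphi)\le\lambda+2\epsilon.$$
Let $\epsilon\to0$. ∎

### A.5 Proof of Proposition 3.1

**Part 1.** Define a law $P^\ell$ as follows. Draw the $\ell$-cell of each variable from its $P_M$-conditional law given the cells of its parents. Then draw the value from the normal law restricted to that cell. For $T$, the cell is its value. Along $\ell=2^i$, martingale convergence shows that the conditional densities converge to the true ones $P_M$-almost everywhere. Scheffé's lemma gives $P^\ell\to P_M$ in total variation, so it suffices to treat $P^\ell$.

Write the cell of each $v$ as a random table $\tau_v$ applied to its parents' cells, with independent tables. For $T$ and each of its ancestors $v$, let a parentless ancestor of $v$, or $v$ itself if it is parentless, draw $\tau_v$. Since there is no instrument, this vertex is real and has a directed path to $Y$ avoiding $T$. It sends the table to both $v$ and $Y$. Also send the value of $T$ to $Y$.

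From the tables, $Y$ computes the natural treatment. Let the alarm be on when this differs from the treatment received. If $\ell$ divides $L$, encoding preserves every $\ell$-cell. Lemma A.2 therefore applies with $E$ the whole sample space.

**Part 2.** If $T$ is parentless, Theorem 2.3 applies. Otherwise take a real instrument $Z$, which is independent of $(Y(0),Y(1))$.

For $t\in\{0,1\}$, consider the $n_t$ units with $\mathbf 1\{Z>0\}=t$. Give each the score $|Y|$ if $T=t$, and $\infty$ otherwise. Let $r_t$ be the $\lceil(1-\alpha/2)(n_t+1)\rceil$-th smallest score, or $\infty$ if there are too few scores.

The scores dominate the variables $|Y_i(t)|$, which are independent copies of $|Y(t)|$ given the instruments. Exchangeability gives $\mathbb P\{|Y(t)|>r_t\}\le\alpha/2$. So $[-r_0-r_1,\ r_0+r_1]$ has coverage at least $1-\alpha$.

This interval is bounded with probability tending to one if $\mathbb P(T\ne t\mid\mathbf 1\{Z>0\}=t)<\alpha/2$ for both $t$. A model in $\mathcal M^{\mathrm{reg}}$ achieves this by passing the sign of $Z$ along a path to $T$, with a small flip probability at each step. ∎

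Finally, take the diagram $Z\to T\to Y$, $X\to\{T,Y\}$, with $Z$ and $X$ real. Let the propensity be $c$ for $Z\le0$ and $1-c$ for $Z>0$. The interval above is bounded with probability tending to one for every $\alpha>2c$. Hence the constant $2c$ following Theorem 2.2 cannot be improved.
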